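# Two-Variable Set Theory with Parameters Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order logic with two variables, equality, constants and unary predicates, in which the only other relation is true membership on a limit stage $V_\lambda$ of the cumulative hierarchy. Quantifiers may be unbounded and may alternate freely. We prove that a sentence satisfiable at some limit stage is satisfiable at every limit stage $\lambda\ge\omega^2$. Satisfiability is $\mathrm{NExpTime}^{\mathrm{NP}}$-complete, and so is satisfiability over the hereditarily finite sets. It follows that ZF proves or refutes every sentence $\exists z_1\dots\exists z_k\,\varphi$ of the language $\{\in,=\}$ in which $\varphi$ quantifies only two further variables. This extends the theorem of Bellè and Parlamento on $\exists^*\forall\forall$-sentences. We also obtain a decision procedure for $\mathcal{ALCOI}$ with power-set, unary union and membership between concepts, interpreted over pure well-founded sets. Finally, we show that admitting inclusion as a second relation makes the two-variable language undecidable.

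## 1 Introduction

Description logics owe much of their good behaviour to the fact that their basic constructors can be written with two variables. Giordano and Policriti [11], building on [9], observed that the power-set is a constructor of this kind: it is the universal restriction along the converse of membership. They used this to add power-sets and membership between concepts to $\mathcal{ALC}$, and to translate the resulting logic $\mathcal{ALC}^\Omega$ into $\mathcal{ALCOI}$.

The sets of $\mathcal{ALC}^\Omega$ need not be extensional or well-founded, and the power-set of a concept contains only those subsets that happen to lie in the domain. Suppose, for instance, that we declare $\mathit{Committee}\equiv\mathtt{Pow}(\mathit{Staff})$. It does not follow that two given members of staff sit together on a committee, because the domain may omit every such set. Giordano and Policriti ask about the well-founded, extensional semantics and about unary union. They also suggest that decidability results might be carried between description logics and set theory.

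Here we take up the general question behind these proposals: *is two-variable reasoning about the actual universe of sets decidable?* The decidability of two-variable logic [12,20] does not answer it, since extensionality, foundation and the existence of all subsets have to be imposed from outside the logic. Three variables already suffice to formalize all of set theory [21]. On the positive side, Bellè and Parlamento [1] decided the sentences $\exists z_1\dots\exists z_k\forall x\forall y\,\psi$ with $\psi$ quantifier-free.

We answer the question affirmatively. We allow any formula in $\in$ and $=$ whose quantified variables are $x$ and $y$, with any number of set parameters and unary predicates, and we prove the following.

- Satisfiability on $V_\lambda$ is the same problem for all limit ordinals $\lambda\ge\omega^2$, and it is $\mathrm{NExpTime}^{\mathrm{NP}}$-complete. Satisfiability on $V_\omega$ has the same complexity.
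- For formulae without additional predicates, ZF decides whether suitable parameters exist in $V$. If they do, they can be found below rank $\omega^2$.
- The bound $\omega^2$ is optimal, and decidability is lost if $\subseteq$ is admitted as a second relation.

Further uninterpreted binary predicates are not part of our language. The roles of $\mathcal{ALCOI}$ can nevertheless be accommodated, because they can be eliminated.

We proceed in two steps. First we compress a model into an extensional, well-founded graph described by a finite word with repeated intervals. This graph supplies the witnesses of the existential quantifiers, but most sets are missing from it. Then we give a finite condition under which every missing set can be added without falsifying the sentence. This condition is responsible for the NP oracle in the complexity bound.

Section 2 fixes notation and Section 3 introduces the logic. Section 4 characterizes satisfiability by finite certificates, and Section 5 derives the main results. Section 6 discusses their limits, Section 7 reviews related work, and Section 8 concludes. The compression lemma is proved in the Appendix.

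## 2 Preliminaries

### 2.1 Sets and graphs

We work in ZF; only finitely many choices are made in any argument. Sets are pure and well-founded, and limit ordinals are non-zero. The rank of $X$ is $\mathrm{rk}(X)=\sup\{\mathrm{rk}(a)+1\mid a\in X\}$, and $V_\lambda$ consists of the sets of rank below $\lambda$. A set $X$ is *cofinal in* a limit ordinal $\beta$ if $\mathrm{rk}(X\cap V_\beta)=\beta$.

In a directed graph we call the predecessors of a node its *members*. The graph is *extensional* if distinct nodes have distinct sets of members. By Mostowski's theorem, a well-founded extensional graph is isomorphic to a transitive set.

Two distinct nodes $a,b$ of a well-founded graph stand in exactly one of the relations $a\in b$, $a\ni b$ and $a\parallel b$. The last means that neither is a member of the other, and we then call $a$ and $b$ *apart*.

### 2.2 The class $\mathrm{NExpTime}^{\mathrm{NP}}$

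This class is nondeterministic exponential time with an NP oracle, where queries may be exponentially long. The following problem is complete for it [14, Theorem 22]: decide the truth of
$$\exists f\,\forall g\,\exists p_1\dots\exists p_s\,H. \tag{1}$$
Here $f,g$ range over Boolean functions, the $p_i$ are propositional variables, and $H$ is in conjunctive normal form. The atoms of $H$ are the $p_i$ and the applications of $f$ or $g$ to propositional variables or constants. By padding, we assume that $f$ and $g$ have the same arity $\ell$.

## 3 The logic $\mathcal L^2_\in$

**Definition 1.** The formulae of $\mathcal L^2_\in$ are the first-order formulae built from $\in$, $=$, constants and unary predicates, using only the variables $x$ and $y$. A *model on $V_\lambda$* has domain $V_\lambda$, interprets $\in$ as membership, and interprets constants and predicates arbitrarily. A sentence is *satisfiable* if it has a model on $V_\lambda$ for some limit ordinal $\lambda$. It is *HF-satisfiable* if it has a model on $V_\omega$.

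**Example 1.** For constants $z,z'$, the equations $z'=\mathit{Pow}(z)$ and $z'=\bigcup z$ are expressed by
$$\forall x\,(x\in z'\leftrightarrow\forall y\,(y\in x\to y\in z)),\qquad \forall x\,(x\in z'\leftrightarrow\exists y\,(x\in y\wedge y\in z)).$$
Binary union, difference and finite enumerations are expressed similarly. Predicates need not denote elements of the domain. For instance, the conjunction of
$$\forall x\forall y\,\big[(x\in y\wedge O(y)\to O(x))\wedge(O(x)\wedge O(y)\wedge x\ne y\to x\in y\vee y\in x)\big]$$
and $\forall x\exists y\,(x\neq y\wedge O(y)\wedge y\notin x)$ holds on $V_\lambda$ exactly when $O$ is the set of all ordinals below $\lambda$.

A constant can be replaced by a predicate that is required to hold of exactly one element. Scott's reduction [20,12], which names quantified subformulae by new unary predicates, then produces in polynomial time a sentence
$$\varphi=\forall x\forall y\,\psi_0\ \wedge\ \bigwedge_{i=1}^m\forall x\exists y\,(x\ne y\wedge\psi_i), \tag{2}$$
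where the $\psi_i$ are quantifier-free. On domains with at least two elements, its models are the models of the original sentence, up to the new predicates. In Section 4 and in the Appendix, $\varphi$ has the form (2) and length $n$.

We describe models by colourings. A *type* is a set of unary predicates of $\varphi$. Each *colour* carries a type, and different colours may carry the same type. We write $\chi a$ for the colour of a node $a$.

A *triple* $(c,r,d)$ consists of two colours and a relation $r\in\{\in,\ni,\parallel\}$. It describes distinct nodes $x,y$ of colours $c,d$ with $x\mathrel r y$, and so determines the truth value of every quantifier-free formula. We use the following terms.

- A triple is *legal* if it satisfies $\psi_0(x,y)$, $\psi_0(y,x)$, $\psi_0(x,x)$ and $\psi_0(y,y)$.
- A set of triples is *adequate* if all of them are legal and each of $\psi_1,\dots,\psi_m$ is satisfied by one of them.
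- The *view* of a node $a$ is the set of triples $(\chi a,r,\chi b)$ with $b\ne a$ and $a\mathrel r b$.

A coloured well-founded graph with at least two nodes is a model of $\varphi$ if and only if all its views are adequate.

Two colours $c,d$, possibly equal, are *tight* if $(c,\parallel,d)$ is not legal. In a model on $V_\lambda$, distinct sets with tight colours are never apart. Hence
$$\text{if }\chi a\text{ and }\chi b\text{ are tight, then }\ a\in b\iff \mathrm{rk}(a)<\mathrm{rk}(b). \tag{3}$$

## 4 Finite certificates for $\mathcal L^2_\in$

### 4.1 Schemes and certificates

**Definition 2.** A *scheme* consists of a finite linearly ordered set $B$ of coloured *letters*, a relation $M\subseteq B\times B$, and one or more disjoint non-empty intervals of $B$, called *loops*. The last loop $T$ must be a final segment of $B$, and every colour must have a letter outside $T$.

For a limit ordinal $\mu$, read $B$ as a word, replace $T$ by $\mu$ consecutive copies of itself, and replace every other loop by $\omega$ copies. The *unfolding* $G_\mu$ has the positions of this word as nodes, each with the colour of its letter. An occurrence $p$ of $a$ is a member of an occurrence $q$ of $b$ if and only if $p<q$ and $(a,b)\in M$.

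We identify a letter outside the loops with its only occurrence.

**Lemma 1.** *Whether $G_\mu$ is an extensional model of $\varphi$ does not depend on $\mu$, and can be decided in time polynomial in $|B|$ and $n$. If $G_\mu$ is extensional, every letter of a loop has an $M$-predecessor in that loop.*

*Proof.* The view of a position depends only on its letter and on whether it is the first occurrence of that letter. Whether positions $p<q$ have the same members depends only on their letters, on the letters occurring before $p$, and on those occurring in $[p,q)$. Every possible combination of these data arises within the first four copies of the loops. Finally, if a letter had no $M$-predecessor in its loop, all its occurrences would have the same members. $\square$

A colour is *single* if only one position has it. It is *unbounded* if it has a letter in $T$, and *bounded* otherwise. A *cut* is an initial segment of $B$ that is disjoint from $T$ and splits no loop.

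A *profile* is a map $\pi$ from colours to $\{\mathsf{none},\mathsf{some},\mathsf{all}\}$ that does not assign $\mathsf{some}$ to a single colour or $\mathsf{all}$ to an unbounded colour. A set of nodes *has* profile $\pi$ if it contains none, some but not all, or all of the nodes of each colour, as $\pi$ prescribes. We say that $\pi$ *meets* $c$ if $\pi(c)\ne\mathsf{none}$. A profile is *bounded* if it meets only bounded colours. In that case $I_\pi$ is the least cut containing all letters of the colours that $\pi$ meets.

A certificate tells us, for each profile, which colour $d$ to give to a missing set and which letters $U$ should receive that set as a member.

**Definition 3.** A *certificate* for $\varphi$ is a scheme together with a set $R$ of letters outside the loops, such that:

**(C1)** $G_\omega$ is an extensional model of $\varphi$.

**(C2)** The set of members of each $b\in R$ has a profile $\pi_b$ that never takes the value $\mathsf{some}$.

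**(C3)** Every profile $\pi$ other than the $\pi_b$ has a *completion*. This is a pair $(d,U)$, with $d$ a non-single colour and $U\subseteq B$, satisfying (a)–(d).

- **(a)** The following triples form an adequate set:
  - $(d,\ni,c)$, for each $c$ met by $\pi$;
  - $(d,\parallel,c)$, for each $c$ with $\pi(c)=\mathsf{some}$;
  - $(d,\in,\chi b)$, for each $b\in U$;
  - $(d,\parallel,\chi b)$, for each $b\notin U$ with $\pi(\chi b)=\mathsf{none}$.
- **(b)** A letter $b\in R$ belongs to $U$ if and only if $\pi_b(d)=\mathsf{all}$.
- **(c)** If $\pi$ is bounded, then $d$ has a letter outside $I_\pi$, the set $U$ is disjoint from $I_\pi$, and every occurrence of a letter of $U$ has a member of colour $d$.
- **(d)** If $\pi$ is not bounded, then $d$ is unbounded and $U\subseteq T$.

**Example 2.** Consider the sentence defining the ordinals in Example 1. Take letters $0<1<s<b<t$ and the loop $T=\{b,t\}$. Give $0,1,b$ a colour of type $\{O\}$, and give $s,t$ a colour $d$ of type $\emptyset$. Let
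$$M=\{(0,1),(0,b),(1,b),(b,b),(1,s),(s,t),(t,t)\}.$$
Then $G_\mu$ consists of the ordinals below $\mu$, the set $s=\{1\}$, and the sets $t_\xi=\{s\}\cup\{t_\eta\mid\eta<\xi\}$. With $R=\{0\}$ this is a certificate, since every profile other than $\pi_0$ has the completion $(d,\emptyset)$.

### 4.2 From certificates to models

**Proposition 1 (Soundness of certificates).** *If $\varphi$ has a certificate, then for every limit ordinal $\mu\ge\omega^2$ it has a model on $V_\mu$ in which all sets of bounded colour have rank below $\omega^2$. If the certificate has only one loop, then $\varphi$ also has a model on $V_\omega$.*

*Proof.* Let $\mu\geq\omega^2$ be a limit ordinal, or let $\mu=\omega$ if there is only one loop. Fix a completion for each profile as in (C3). We enlarge $G_\mu$ in two phases.

A set $X$ of nodes is *missing* if it is not the set of members of any current node. Suppose its profile has completion $(d,U)$. To *add* $X$ is to create a node of colour $d$ whose members are the elements of $X$, and to insert this node as a member into certain occurrences of letters of $U$.

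An added node never acquires further members, and membership between two existing nodes never changes. The graph therefore stays extensional. Single colours receive no new nodes. By (b), each $b\in R$ will keep the profile $\pi_b$. Only one set has this profile, so a missing set never has it, and the required completion always exists.

*First phase.* Go through the cuts in increasing order. At stage $I$, simultaneously add all missing sets whose profile $\pi$ is bounded and satisfies $I_\pi=I$. Insert each new node into all occurrences of the letters of its set $U$.

Call a colour *closed at $I$* if all its letters lie in $I$. By (c) and (d), no node of such a colour is created at stage $I$ or later, in either phase. Thus the profile of a set added at stage $I$ never changes.

Suppose that, at the start of stage $I$, all members of some position have colours closed at $I$. Then this position never receives another member. Indeed, by (c), an insertion at a stage $I'\supseteq I$ requires an existing member whose colour is not closed at $I'$. The second phase will insert only into positions beyond the first copy of $T$, and by Lemma 1 these have members of unbounded colour.

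Consequently, after the first phase, every set of nodes of bounded colours is permanently the set of members of some node.

*Second phase.* Positions in the $\xi$-th copy of $T$ have *age* $\xi$. All other nodes present so far have age $0$. Perform a round for each $\xi$ with $0<\xi<\mu$. In round $\xi$, add every missing set of nodes of age below $\xi$. Give the new node age $\xi$, and insert it into those occurrences of letters of $U$ that have age greater than $\xi$.

Such a missing set contains a node of unbounded colour, and it omits all positions of age $\xi$. So it has a profile, this profile is not bounded, and by (d) it never changes.

We claim that a node of age $\zeta$ has, for every $\xi<\zeta$, a member of age at least $\xi$. For positions this follows from Lemma 1. In particular, a position whose members all have age below $\xi$ has age at most $\xi$, and receives nothing from round $\xi$ onwards. Therefore
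$$\text{after round }\xi,\text{ no set of nodes of age below }\xi\text{ is ever missing.} \tag{4}$$
The claim for added nodes follows from (4) and from their being non-empty.

*The final graph is $V_\mu$.* List the positions in order. Place the nodes created at stage $I$, as one group, immediately after the occurrences of the letters of $I$. Place the nodes of round $\xi$, as one group, after the $\xi$-th copy of $T$. Every member of a node comes strictly before it in this list.

The part of the list preceding the copies of $T$ has length $\delta<\omega^2$, and $\delta$ is finite if there is only one loop. The whole list has length $\delta+(|T|+1)\cdot\mu=\mu$. Hence the graph is well-founded and collapses to a transitive subset of $V_\mu$. Nodes of bounded colour have rank below $\delta$.

By the claim and induction, the rank of a node is at least its age. Suppose that all elements of $a\in V_\mu$ belong to the collapse. Their ages are below $\mathrm{rk}(a)+1<\mu$, so $a$ belongs to the collapse by (4). By $\in$-induction, the collapse is $V_\mu$.

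*The final graph satisfies $\varphi$.* Positions keep the triples they had in $G_\mu$. Let $g$ be an added node with profile $\pi$ and completion $(d,U)$. Its view contains all the triples in (a). This is immediate except for $(d,\parallel,c)$ with $\pi(c)=\mathsf{some}$, where there are two cases.

- If $c$ is bounded, take a node of colour $c$ that is not a member of $g$. It is either an earlier added node or, by (c) and (d), an occurrence of a letter outside $U$. So it does not contain $g$.
- If $c$ is unbounded, take a position of colour $c$ with the same age as $g$.

It remains to check that all new triples are legal. Every new membership is described by a triple listed in (a), for the container or for the inserted node.

Suppose that $g$ is apart from an occurrence of $b$. Then $\pi(\chi b)\ne\mathsf{all}$. The triple $(d,\parallel,\chi b)$ is listed in (a) if $\pi(\chi b)=\mathsf{some}$ or $b\notin U$. Otherwise $g$ was added in the second phase, so $U\subseteq T$. As $\chi b$ also has a letter outside $T$, the triple is again listed.

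Finally, suppose that $g$ is apart from an added node $g'$ of colour $d'$, and that $(d,\parallel,d')$ is not listed for $g$. Then $\pi(d')=\mathsf{none}$ and all letters of colour $d'$ lie in $U$. Thus $U\not\subseteq T$, and $\pi$ is bounded. By (c), the first position of colour $d'$ has a member of colour $d$ in $G_\mu$. So the first position of colour $d$ strictly precedes the first of colour $d'$. This cannot also hold with $g$ and $g'$ exchanged. Hence $(d',\parallel,d)$ is listed for $g'$, and the pair is legal. $\square$

### 4.3 From models to certificates

In a coloured model on $V_\lambda$ we identify each colour $c$ with the non-empty set of its elements, so that $\mathrm{rk}(c)\le\lambda$.

**Lemma 2 (Compression).** *Let $\lambda$ be a limit ordinal and let $V_\lambda$, with $N$ colours, be a model of $\varphi$. Assume that each colour of successor rank is finite or has infinitely many elements of maximal rank. Let $S\subseteq W\subseteq V_\lambda$, where $S$ has exactly one element of each colour and $|W|\le 8N^3$. Then there is a scheme of size polynomial in $N$, whose letters are elements of $V_\lambda$ with their own colours, such that:*

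1. *The elements of $W$ are letters outside the loops, and the letters are ordered by non-decreasing rank. No set $V_{\mathrm{rk}(c)}$ splits a loop. The unbounded colours are those of rank $\lambda$. If $\lambda=\omega$, there is only one loop.*
2. *$G_\omega$ is extensional and all its triples are legal. The view of each position includes the view of its letter in $V_\lambda$.*
3. *The members in $G_\omega$ of any $b\in S$ are the occurrences of the letters $a$ with $a\in b$.*

The proof is in the Appendix.

**Proposition 2 (Completeness of certificates).** *If $\varphi$ has a model on $V_\lambda$ for a limit ordinal $\lambda$, then it has a certificate with $2^{O(n)}$ letters. If $\lambda=\omega$, the certificate can be chosen with only one loop.*

*Proof.* For each type, let $t$ be the set of its realizations and let $\tau$ be least such that $t\setminus V_\tau$ is finite. Split $t$ into $t\cap V_\tau$ and $t\setminus V_\tau$, discarding empty parts. This gives at most $2^{n+1}$ parts. Split every part with fewer than $2n+6$ elements into singletons. The resulting sets are our colours. They satisfy the hypothesis of Lemma 2, and their number satisfies
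$$N\le 2^{n+1}(2n+6)<2^{2n+5}-1. \tag{5}$$

Let $S$ contain one element of least rank from each colour. Form $W$ by adding three elements of each non-singleton colour. For each $\rho$ that is $0$ or the rank of a colour, and for all colours $d,e$, also add the following whenever they exist:

- an element of $d$ of rank at least $\rho$;
- an element $u_{\rho,d,e}$ of $e$ having a member of colour $d$ and of rank at least $\rho$.

Apply Lemma 2, and let $R$ consist of those elements of $S$ that are unions of colours. Conditions (C1) and (C2) follow from items 2 and 3. The single colours are exactly the singletons. To prove (C3), let $\pi$ be a profile different from all $\pi_b$. We obtain its completion from a suitable set $g$ of the given model.

*Case 1: $\pi$ is bounded.* Let $\rho<\lambda$ be the largest rank of a colour met by $\pi$, or $0$ if there is none. By item 1, $I_\pi\subseteq V_\rho$.

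There is a set $g\notin S$ of rank $\rho$ with profile $\pi$. If $\pi$ never takes the value $\mathsf{some}$, let $g$ be the union of the colours it meets. This set is not in $S$, since otherwise $g\in R$ and $\pi=\pi_g$. If instead $\pi(c)=\mathsf{some}$, then $c$ has at least $2^{2n+5}-1$ proper subsets of the same rank as $c$. To obtain them, keep one element of maximal rank, if there is one, and delete any non-empty subset of $2n+5$ other elements. By (5), these choices yield a set outside $S$.

Put $d=\chi g$. As $g\notin S$, the colour $d$ is not single. Let $U$ consist of:

- the letters in $R$ that contain $g$;
- all letters of those colours $e$ that are tight with $d$ and have $\pi(e)=\mathsf{none}$;
- the letter $u_{\rho,d,e}$, for each colour $e$ some element of which contains $g$.

For a colour $e$ as in the second item, every element of $e$ other than $g$ contains $g$. If $e=d$, this makes $g$ the unique element of least rank in $d$, contrary to $g\notin S$. So $e\ne d$, and all elements of $e$ contain $g$.

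Thus every letter of $U$ has rank greater than $\rho$ and has a member of colour $d$. Moreover, $d$ has a letter of rank at least $\rho$. Together with item 2 of Lemma 2, this gives (c). It also gives (b), because a union of colours that meets $d$ includes $d$.

The triples of the first three kinds in (a) belong to the view of $g$. For the second kind, note that all elements of a colour met by $\pi$ have rank below $\mathrm{rk}(g)$. The triples of the fourth kind are legal by the definition of $U$.

To prove adequacy, we show that the whole view of $g$ is listed in (a). The only case needing an argument is $(d,\parallel,e)$ with $\pi(e)=\mathsf{none}$. Here $e$ is not tight with $d$. If $e$ is a singleton, its element is apart from $g$ and is not in $U$. Otherwise $e$ has at least three letters, and at most two of them are in $U$.

*Case 2: $\pi$ is not bounded.* Choose $\gamma<\lambda$ such that $V_\gamma$ includes $S$ and all bounded colours. Choose $g\in V_\lambda$ with profile $\pi$ so that it has exactly one element in each unbounded colour met by $\pi$, and this element has rank at least $\gamma$.

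Then $d=\chi g$ is unbounded, and so is the colour of every set containing $g$. Let $U$ contain one letter of $T$ for each of the latter colours. Every colour $e$ with $\pi(e)\ne\mathsf{all}$ has an element in $V_\gamma\setminus g$, and this element is apart from $g$. Hence the triples in (a) are exactly the view of $g$. Condition (d) holds by construction. Condition (b) holds because $R$ is disjoint from $T$ and no $\pi_b$ meets an unbounded colour. $\square$

## 5 Decidability and complexity

### 5.1 The satisfiability problem

**Theorem 1.**

1. *A satisfiable sentence of $\mathcal L^2_\in$ has, for every limit ordinal $\mu\ge\omega^2$, a model on $V_\mu$ whose constants have rank below $\omega^2$.*
2. *Satisfiability and HF-satisfiability for $\mathcal L^2_\in$ are $\mathrm{NExpTime}^{\mathrm{NP}}$-complete. Both lower bounds hold without unary predicates.*

*Proof.* Item 1 follows from Propositions 1 and 2. The element representing a constant is the only one of its colour, so that colour is bounded.

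For the upper bounds, compute the normal form and guess a scheme with $2^{O(n)}$ letters and a set $R$. For HF-satisfiability, require that there be only one loop. Conditions (C1) and (C2) can be checked in exponential time.

Given $\pi$, the existence of a completion can also be decided in exponential time. Fix $d$. Legality and conditions (b)–(d) restrict the choice between $b\in U$ and $b\notin U$ separately for each letter $b$. Satisfying $\psi_1,\dots,\psi_m$ requires fixing at most $m$ of these choices, so it suffices to try $(2|B|+1)^m$ possibilities. Whether some profile violates (C3) is therefore a single, exponentially padded, NP query.

For the lower bounds, take an instance of (1). Use constants $D,F,Q_1,\dots,Q_\ell$ and $E_1,\dots,E_s$. The *code* of a set $y$ is the sequence of truth values of $y\in Q_1,\dots,y\in Q_\ell$. Obtain $H^*(x)$ from $H$ as follows. Replace $p_i$ by the formula $p_i^*:=x\in E_i$, and leave propositional constants unchanged. Replace a positive or negative literal $\pm f(q_1,\dots,q_\ell)$ by
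$$\exists y\,\Big(y\in D\wedge\bigwedge_{j}(y\in Q_j\leftrightarrow q_j^*)\wedge\pm(y\in F)\Big).$$
Treat $\pm g(q_1,\dots,q_\ell)$ in the same way, with $y\in x$ in place of $y\in F$. Our sentence states that distinct elements of $D$ have distinct codes, and that
$$\forall x\,\big(\forall y\,(y\in x\to y\in D)\to H^*(x)\big).$$

If (1) is true, let $D$ be a set of $2^\ell$ natural numbers carrying all codes, and let $F\subseteq D$ represent $f$. Each $x\subseteq D$ represents a function $g$. Record suitable values of the $p_i$ for this function in sets $E_i\subseteq\mathit{Pow}(D)$. This gives a model on $V_\omega$.

Conversely, take a model on any limit stage. Let $f$ be true exactly on the codes of elements of $D\cap F$. Given $g$, the set $x=\{y\in D\mid g\text{ is true on the code of }y\}$ lies in the domain. Give $p_i$ the truth value of $x\in E_i$. Whenever the translation of a literal holds at $x$, the literal itself is true. Hence $H$ is true. $\square$

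### 5.2 Truth in the universe of sets

**Corollary 1.** *Let $\sigma=\exists z_1\dots\exists z_k\,\varphi$ be a sentence of the language $\{\in,=\}$, where $\varphi$ quantifies only the variables $x$ and $y$. Then ZF proves $\sigma$ or proves $\neg\sigma$. Deciding whether $\sigma$ is true is $\mathrm{NExpTime}^{\mathrm{NP}}$-complete. If $\sigma$ is true, it has witnesses of rank below $\omega^2$.*

*Proof.* Regard the $z_i$ as constants. By the reflection theorem, there is a limit ordinal $\mu\ge\omega^2$ such that $\varphi$ and $\sigma$ are absolute between $V_\mu$ and $V$. Propositions 1 and 2 are theorems of ZF. So ZF proves that $\sigma$ holds if and only if the normal form of $\varphi$ has a certificate within the stated size bound. The latter assertion is settled by a finite computation, whose outcome ZF verifies. The other claims follow from Theorem 1 and absoluteness. $\square$

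By Example 1, the corollary applies to all unquantified formulae in $\in$, $\subseteq$, $=$, $\cup$, $\setminus$, finite enumerations, $\mathit{Pow}$ and $\bigcup$. It suffices to introduce one parameter for each subterm. Their satisfiability in $V$ is therefore in $\mathrm{NExpTime}^{\mathrm{NP}}$.

### 5.3 Description logics over well-founded sets

Extend $\mathcal{ALCOI}$ with a reserved role $e$, interpreted as $\ni$. As in [11], $\mathtt{Pow}(C)$ is $\forall e.C$ and $\bigcup C$ is $\exists e^-.C$. A knowledge base may contain inclusions, assertions, and membership axioms $C\in D$ and $(C,D)\in R$. The last two mean $C^I\in D^I$ and $(C^I,D^I)\in R^I$. The domain $\Delta$ is a non-empty transitive set. There are no atoms, and individual names denote arbitrary elements of $\Delta$.

**Corollary 2.** *Concept satisfiability with respect to such a knowledge base is in $\mathrm{NExpTime}^{\mathrm{NP}}$, whether $\Delta$ ranges over transitive sets, over finite transitive sets, or over the limit stages $V_\lambda$.*

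*Proof.* Write existential restrictions using negation and universal restrictions, and introduce a predicate $P_C$ for each subconcept $C$. For an ordinary role name $R$, put
$$\theta_R(x,y):=\bigwedge_{\forall R.C}\big(P_{\forall R.C}(x)\to P_C(y)\big)\wedge\bigwedge_{\forall R^-.C}\big(P_{\forall R^-.C}(y)\to P_C(x)\big),$$
where the conjunctions range over the subconcepts of the indicated forms.

Take the standard two-variable translation, with an equivalence defining each $P_C$. Replace $R(x,y)$ by $\theta_R(x,y)$ and $e(x,y)$ by $y\in x$. For each concept $C$ used as an element, introduce a constant $z_C$ with $\forall x\,(x\in z_C\leftrightarrow P_C(x))$, and treat membership axioms as assertions about these constants.

A model of the translation gives an interpretation in which $R$ is defined by $\theta_R$. Conversely, given a model $I$ of the knowledge base, put $P_C=C^I$. Then $\theta_R$ includes $R^I$ and respects every universal restriction that holds in $I$. So replacing $R^I$ by $\theta_R$ preserves all subconcepts and all assertions.

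This settles the case of limit stages. For the other two cases, relativize the translation to a new constant $\Delta$. State that $\Delta$ is non-empty and transitive and contains the other constants, and test satisfiability or HF-satisfiability. $\square$

Over a limit stage, $\mathtt{Pow}(C)$ is the full power-set of $C^I$ whenever $C^I\in\Delta$. In the example of Section 1, any two members of staff then do share a committee.

## 6 Discussion

The ordinal $\omega^2$ cannot be lowered. A two-variable formula can say that a parameter is non-empty, transitive, linearly ordered by $\in$, and without a greatest element. Requiring $k$ such parameters to satisfy $z_1\in\dots\in z_k$ forces $\mathrm{rk}(z_k)\ge\omega\cdot k$.

The number of variables cannot be raised, since every sentence of set theory can be effectively rewritten with three variables [21]. A smaller change already destroys decidability. The theory $\Omega$ of [11] has two primitive relations, $\in$ and $\subseteq$. In $\mathcal L^2_\in$ we can express inclusions in which at least one side is a constant. The remaining case cannot be added.

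**Proposition 3.** *Satisfiability is undecidable for $\mathcal L^2_\in$ extended with the atoms $x\subseteq y$ and $y\subseteq x$, even without unary predicates.*

*Proof.* We reduce from the problem of tiling $\mathbb N\times\mathbb N$ [2]. A set has at most $j+1$ elements exactly when all its proper subsets have at most $j$. So each bound $|x|\le j$ is expressible with two variables.

Use constants $A_0,A_1,A_2,B_0,B_1,B_2$, required to be non-empty and pairwise disjoint, a constant $S$, and a constant $Q_t$ for each tile $t$. With indices modulo 3, state the following.

1. Elements of $S$ have at most two elements. Each element of $A_i$ belongs to an element of $S$ that meets $A_{i+1}$, and likewise for the $B_i$.
2. Each set with at most two elements that meets some $A_i$ and some $B_j$ belongs to exactly one $Q_t$.
3. If $t'$ may not follow $t$ horizontally, then no set with at most three elements has all of the following: a subset in $S$ meeting $A_i$ and $A_{i+1}$, a subset in $Q_t$ meeting $A_i$, and a subset in $Q_{t'}$ meeting $A_{i+1}$. The same holds vertically, with the $B_i$.

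In a model, condition 1 gives arbitrarily long sequences $a_0,a_1,\dots$ and $b_0,b_1,\dots$ with $a_i\in A_i$ and $b_j\in B_j$, whose consecutive pairs lie in $S$. Put the tile of $\{a_i,b_j\}$ at $(i,j)$. Condition 3, applied to $\{a_i,a_{i+1},b_j\}$ and $\{a_i,b_j,b_{j+1}\}$, shows that this tiles arbitrarily large squares. By König's lemma, the quadrant can be tiled.

Conversely, given a tiling, put $a_i=2i$ and $b_j=2j+1$, and distribute these numbers among the $A_i$ and $B_j$ by their indices. Let $S$ consist of the consecutive pairs, and let $Q_t$ consist of the sets $\{a_i,b_j\}$ with tile $t$ at $(i,j)$. This is a model on $V_{\omega+\omega}$. $\square$

## 7 Related work

The closest result is that of Bellè and Parlamento [1], who proved decidability and ZF-completeness for $\exists^*\forall\forall$-sentences. Corollary 1 contains their theorem as the case in which $\varphi$ is universal. That such formulae can already force infinite sets goes back to Parlamento and Policriti [18]. Friedman [10] treats sentences with three quantifiers, and Omodeo and Policriti [16] study the prefix $\exists^*\forall^*$. Both classes are syntactically incomparable with ours, which bounds neither the number of quantifiers nor their alternation.

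Unquantified languages have been decided with power-set [4], with unary union [5], and with power-set and singleton [3,6]. Ursino [22] studies formulae of such languages that force infinity. The idea of partitioning a model into finitely many regions, and recording which regions a set meets, comes from this tradition. Corollary 1 covers all the operators just listed. It does not cover the finiteness predicate of [7] or the Cartesian product, whose Boolean fragments Cantone and Ursino recently proved NExpTime-complete [8].

Two-variable logic over arbitrary structures is NExpTime-complete [12]. Otto [17] showed that it remains so when one relation must be well-founded or a well-order. We borrow the normal form from this literature, as well as the practice of keeping the first and last realizations of each type together with layers of witnesses. Our additional tasks are to maintain extensionality and to account for every subset. Choosing relations at random to supply witnesses follows Gurevich and Shelah [13]. Our unfoldings are transfinite versions of Petkovšek's letter graphs [19].

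Martinez, Rohrer and Severi [15] study $\mathcal{ALC}$ with meta-modelling over well-founded sets, without a power-set constructor. The membership role, and the naming of concepts by individuals, used in Section 5.3 are taken from [11].

## 8 Conclusions

Two-variable reasoning about membership, with parameters and unary predicates, is decidable even when extensionality, foundation and the existence of all subsets are enforced. The connection between description logics and sets proposed in [11] thus leads to a decidable part of set theory itself, with unrestricted quantifier alternation and no statements independent of ZF.

We leave open whether Theorem 1 extends to arbitrary additional binary predicates, what the exact complexity of the problems in Corollary 2 is, and what happens over hypersets.

## Appendix: Proof of Lemma 2

We select finitely many sets as letters. Where $\varphi$ leaves many memberships free, we choose them at random, which supplies witnesses and separates positions. Where it does not, membership is governed by rank, and we separate positions by a direct construction. Throughout, $\in$ and $\parallel$ between letters refer to $V_\lambda$.

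### A.1 Pools and stiff sets

Let $K\ge68N^2$; its value is fixed in A.7. A colour is *large* if it has more than $2K$ elements. For each large colour $c$, choose:

- a *low pool* $L_c$, consisting of $K$ elements of $c$ of least ranks;
- an element $\nu_c$ of least rank in $c\setminus L_c$;
- if $\mathrm{rk}(c)$ is a successor, a *high pool* $H_c$, consisting of $K$ elements of $c\setminus L_c$ of greatest ranks.

The hypothesis on the colours makes the last choice possible. A set is *early* if it lies in a low pool or its colour is not large.

An ordered pair of colours $(c,d)$ is *optional* if both $(c,\in,d)$ and $(c,\parallel,d)$ are legal. A set $b$ is *flexible* if there is a large colour $c$ such that $(c,\chi b)$ is optional and $L_c\subseteq V_{\mathrm{rk}(b)}$. Otherwise $b$ is *stiff*.

If a stiff set $b$ has a non-early member of colour $c$, then $L_c\subseteq V_{\mathrm{rk}(b)}$, so $c$ must be tight with $\chi b$. Put $Y(b)=\{c\text{ large}\mid\nu_c\in b\}$. For stiff $b$, all colours in $Y(b)$ are thus tight with $\chi b$, and (3) gives
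$$a\in b\iff \chi a\in Y(b)\text{ and }\mathrm{rk}(a)<\mathrm{rk}(b)\qquad(a\text{ non-early}). \tag{6}$$

### A.2 The letters outside the loops

Whenever we select a set $a$, we fix a set $w(a)$ of at most $3N$ *witnesses*, one for each triple in its view.

Let $W_0$ consist of $W$, the early sets, the sets $\nu_c$, and the elements of the high pools chosen so far. Let $W_1=W_0\cup\bigcup_{a\in W_0}w(a)$. Obtain $W_2$ from $W_1$ by adding:

- the witnesses of the elements of $W_1$;
- an element of the symmetric difference $a\mathbin\triangle b$, for all distinct $a,b\in W_1$;
- for each $z\in W_1$ and each colour $c$, an element of least rank in $c\setminus z$, and an element of greatest rank among the non-early elements of $c\cap z$, whenever these exist.

Let $\Lambda$ be the set of limit ordinals of the form $\mathrm{rk}(c)$ or $\mathrm{rk}(c\cap z)$ with $z\in W_1$. It contains $\lambda$. Note that if $c\cap z$ has non-early elements but none of greatest rank, then $\mathrm{rk}(c\cap z)\in\Lambda$.

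For a finite set $D\supseteq W_2$, write $a\approx_D b$ if $a\mathbin\triangle b$ is disjoint from $D$ and is cofinal in no member of $\Lambda$. This is an equivalence relation.

**Claim.** *There is $D\supseteq W_2$ with $|D|\le2|W_2|$ whose stiff elements are pairwise inequivalent under $\approx_D$.*

*Proof.* Start with $D=W_2$. Suppose that $b,b'\in D$ are distinct, stiff and equivalent, with $\mathrm{rk}(b)\le\mathrm{rk}(b')$. They have the same early members and $Y(b)=Y(b')$, so $b\subsetneq b'$ by (6). Choose $s\in b'\setminus b$. Then $s\notin D$, and $\chi s$ is tight with both $\chi b$ and $\chi b'$. Therefore $b\in s\in b'$.

We show that $s$ is not equivalent to any stiff element of $D$. Let $z=b'$ if $b'$ is early, and $z=\nu_{\chi b'}$ otherwise. Then $z\in W_0$ and $\mathrm{rk}(z)\le\mathrm{rk}(b')$.

Suppose that $s\in z$. Consider the non-early members of $z$ of colour $\chi s$ and rank at least $\mathrm{rk}(s)$. By (6), they all lie in $b'\setminus b$. They include an element of $W_2$ or are cofinal in a member of $\Lambda$, and either contradicts $b\approx_D b'$. Hence $s\notin z$. It follows that $z\ne b'$, so $z=\nu_{\chi b'}$, and $z\in s$ by tightness.

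Now suppose that $t\in D$ is stiff and $t\approx_D s$. Then $z\in t$, $b\in t$ and $b'\notin t$. The first fact makes $\chi t$ tight with $\chi b'$. Also $t\ne b'$, because $b\notin b$ and $b\approx_D b'$ give $b\notin b'$. So $t\in b'$. As $t\in D$, this gives $t\in b$, contradicting $b\in t$.

Add $s$ to $D$. This separates $b$ from $b'$, and if $s$ is stiff it forms a class of its own. The number of stiff elements minus the number of their classes therefore decreases. The process stops within $|W_2|$ steps. $\square$

Fix such a set $D$, and order it by rank, breaking ties arbitrarily. Its elements are the letters outside the loops.

### A.3 The loops

For each $\beta\in\Lambda$, in increasing order, we construct a loop $T_\beta$. Let $C_\beta$ be the set of colours cofinal in $\beta$. Choose $\gamma<\beta$ such that $V_\gamma$ contains all letters of rank below $\beta$ selected so far, and includes $c\cap V_\beta$ for every $c\notin C_\beta$. In particular, $V_\gamma$ includes $L_c\cup\{\nu_c\}$ for each $c\in C_\beta$.

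Consider the graph on $C_\beta$ whose edges are the tight pairs, allowing an edge from a colour to itself. For each connected component $\Gamma$ we form a word in which every colour of $\Gamma$ occurs at least $K+|W_1|$ times.

- If $\Gamma$ has no edge, repeat its only colour.
- If $\Gamma$ has an edge, repeat a closed walk of length at most $2|\Gamma|$ that visits all of $\Gamma$. Cyclically consecutive colours of this word are tight.

In the second case the starting point matters. Call a letter *adjacent to $\Gamma$* if it is non-early and its colour is tight with a colour of $\Gamma$. Let $u$ be the last letter in $V_\gamma$ adjacent to $\Gamma$. It exists, because each $\nu_c$ with $c\in\Gamma$ is such a letter. Start the walk at a colour tight with $\chi u$.

Concatenate the words of all components. Let $T_\beta$ be a sequence of sets having these colours, with strictly increasing ranks in the interval $(\gamma,\beta)$. Choose them so that
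$$T_\beta\text{ meets }c\cap z\quad\text{whenever }z\in W_1\text{ and }\mathrm{rk}(c\cap z)=\beta. \tag{7}$$
For each colour $c$ of rank $\beta$, let the high pool $H_c$ consist of $K$ letters of colour $c$ in $T_\beta$. Every letter of $T_\beta$ has a member of rank at least $\gamma$, so
$$\text{every letter of }T_\beta\text{ has a non-early member with colour in }C_\beta. \tag{8}$$

Let $B=D\cup\bigcup_\beta T_\beta$, ordered by rank in accordance with the order of $D$. The last loop is $T_\lambda$, and item 1 of the lemma holds.

### A.4 The relation $M$

Call an element of $W_1$ *popular* if it is a witness of more than half of the elements of some pool. There are at most $2N$ pools, and each accounts for at most $6N$ popular elements. Let $Z$ consist of $S$ and the popular elements. Then $Z\subseteq W_1$ and $|Z|\le13N^2$.

An unordered pair of letters is *frozen* if it meets $Z$, or if it has the form $\{a,a'\}$ with $a'\in w(a)\cap W_1$. Pairs within a loop are never frozen. Since $1+13N^2+3N+K/2\le 3K/4$, we have:
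$$\text{if }a\notin Z,\text{ every pool has at least }K/4\text{ elements }s\ne a\text{ with }\{a,s\}\text{ not frozen.} \tag{9}$$

An ordered pair $(a,b)$ is *live* if $a<b$ or if both letters lie in the same loop. In that case every occurrence of $a$ is followed by an occurrence of $b$. Only live pairs are put in $M$, according to these rules.

- If $\chi a$ and $\chi b$ are tight, put $(a,b)$ in $M$.
- If $(\chi a,\chi b)$ is optional, $b$ is flexible and $\{a,b\}$ is not frozen, decide by an independent fair coin. We call such a pair *random*.
- Otherwise, put $(a,b)$ in $M$ exactly when $a\in b$.

Suppose that $a<b$ are not in a common loop and that $(a,b)$ is not random. By (3), all their occurrences then stand in the same relation as $a$ and $b$ do in $V_\lambda$. This applies to all frozen pairs, which proves item 3. It also gives the following fact.

**(F)** *If $b$ is stiff or belongs to $Z$, and $a,b$ are not in a common loop, then an occurrence of $a$ is a member of an occurrence of $b$ exactly when $a\in b$.*

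All triples of $G_\omega$ are legal. For random pairs both outcomes are legal, so only non-random pairs within a loop $T_\beta$ remain. If their colours are tight, membership occurs between these colours in both directions in $V_\lambda$, since both are cofinal in $\beta$. If they are not tight, being apart is legal, and the third rule uses only memberships that hold in $V_\lambda$.

The closed walks give a second fact.

**(W)** *Let $q$ be an occurrence of a letter of $T_\beta$ whose colour lies in a component $\Gamma$ with an edge. If $p<q$ and the letter of $p$ is adjacent to $\Gamma$, then $q$ has a member $p'\ge p$.*

Indeed, the letters of $T_\beta$ adjacent to $\Gamma$ are those with colours in $\Gamma$. If one of them occurs before $q$, take the last such occurrence as $p'$. Otherwise $q$ begins the walk, and a suitable occurrence of $u$ serves as $p'$.

### A.5 Views

Let $a$ be a letter and let $a'\in w(a)$ have colour $c$. If $a\in Z$ or $a'\in W_1$, then $a'$ is a letter and $\{a,a'\}$ is frozen. The corresponding triple is then preserved.

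Otherwise $a\notin Z\cup W_0$ and $a'\notin W_0$. Both sets are non-early and both colours are large. We show that, except with probability at most $2^{-K/4}$, every occurrence of $a$ has the triple witnessed by $a'$.

*Case $a'\in a$.* Here $L_c\subseteq V_{\mathrm{rk}(a)}$. If $c$ and $\chi a$ are tight, any element of $L_c$ serves. Otherwise $(c,\chi a)$ is optional and $a$ is flexible. By (9), at least $K/4$ pairs $(s,a)$ with $s\in L_c$ are random. It suffices that one of them is put in $M$.

*Case $a\in a'$.* For each $s\in H_c$, the pair $(a,s)$ is live and $L_{\chi a}\subseteq V_{\mathrm{rk}(s)}$. If $\mathrm{rk}(c)$ is a successor, this holds because $\mathrm{rk}(s)\ge\mathrm{rk}(a')$. If $\mathrm{rk}(c)=\beta$ is a limit, it holds because $a$ lies in or before $T_\beta$ and $L_{\chi a}\subseteq D\cap V_\beta$. If the colours are tight, any such $s$ serves. Otherwise (9) provides at least $K/4$ random pairs $(a,s)$, and one success suffices.

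*Case $a\parallel a'$.* The colours are not tight. For each $s\in H_c$ given by (9), let $(v,v')$ be $(a,s)$ if that pair is live, and $(s,a)$ otherwise. It suffices that one of these pairs is left out of $M$. The set $v$ is non-early. So if $v\in v'$, the pair of colours is optional, $v'$ is flexible, and $(v,v')$ is random. Each of these pairs is therefore either random or certainly outside $M$.

### A.6 Extensionality

We first treat two kinds of pairs of positions by probability.

Let $b\in T_\beta$. By (8), some colour $c\in C_\beta$ is tight with $\chi b$ or makes $(c,\chi b)$ optional. In the second case $b$ is flexible, and the pairs $(s,b)$ with $s\in T_\beta$ of colour $c$ are random. So, except with probability at most $2^{-K}$, the letter $b$ has an $M$-predecessor in its loop. Its occurrences then have pairwise different sets of members.

Let $b\notin Z$ be flexible and let $b'\ne b$ be any letter. By (9), there are at least $K/4$ random pairs $(s,b)$ with $s$ in a low pool. Their outcomes are independent of the pairs $(s,b')$. So, except with probability at most $2^{-K/4}$, some such $s$ distinguishes every occurrence of $b$ from every occurrence of $b'$.

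It remains to consider occurrences of two distinct letters, each of which is stiff or belongs to $Z$. Suppose that they have the same members. By (F), the two letters have the same intersection with $D$. We derive a contradiction, whatever the outcomes of the coins.

*Case 1: both letters belong to $Z$.* Then $W_2$ contains an element of their symmetric difference, which is impossible.

*Case 2: one letter $z$ belongs to $W_1$ and the other letter $b$ is stiff.* All elements of $z\mathbin\triangle b$ are non-early.

If $a\in b\setminus z$ has colour $c$, then $c$ is tight with $\chi b$. By (3), the element of least rank of $c\setminus z$ that we placed in $W_2$ also belongs to $b$. This is impossible.

Hence there is $a\in z\setminus b$, say of colour $c$. If the non-early part of $c\cap z$ has an element of greatest rank, then one such element lies in $W_2$, and hence in $b$. By (6) we get $a\in b$, a contradiction.

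Otherwise $\beta=\mathrm{rk}(c\cap z)$ belongs to $\Lambda$, and (7) gives a letter $t\in T_\beta\cap c\cap z$. All occurrences of $t$ are members of $z$, and so of the occurrence of $b$. Thus $b$ lies after $T_\beta$, so that $\mathrm{rk}(b)\ge\beta$, and $t\in b$ by (F). Again (6) gives $a\in b$.

*Case 3: both letters $b,b'$ are stiff and outside $W_1$.* They are non-early, they have the same early members, and $Y(b)=Y(b')$.

Suppose first that both belong to $D$. By (6) we may assume $b\subsetneq b'$. By the Claim, $b'\setminus b$ is cofinal in some $\beta\in\Lambda$. Hence $\mathrm{rk}(b)<\beta\le\mathrm{rk}(b')$, and some $c\in Y(b)$ lies in $C_\beta$. The letters of colour $c$ in $T_\beta$ then belong to $b'\setminus b$, contradicting (F).

Suppose instead that $b\in T_\beta$. Let $q$ be the occurrence of $b$ and $p$ that of $b'$. If both letters lie in $T_\beta$, name them so that $p<q$. By (6) and (8), there is a colour $c\in Y(b)\cap C_\beta$. It is tight with both $\chi b$ and $\chi b'$. So the component $\Gamma$ of $\chi b$ has an edge, and $b'$ is adjacent to $\Gamma$.

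If $p<q$, then (W) gives a member of $q$ that cannot be a member of $p$. Otherwise $p$ lies after all copies of $T_\beta$. It then contains every position of colour $c$ in these copies, while $q$ does not.

### A.7 Counting

With absolute implied constants, we have
$$|W_0|=O(K^2),\quad |W_1|=O(K^3),\quad |D|=O(K^6),\quad |\Lambda|=O(K^4),\quad |T_\beta|=O(K^4).$$
Hence $|B|=O(K^8)$. Sections A.5 and A.6 exclude at most $3N|B|+|B|+|B|^2=O(K^{16})$ events, each of probability at most $2^{-K/4}$. Let $K$ be the larger of $68N^2$ and a sufficiently large absolute constant. Then some outcome of the coins avoids all these events. For that outcome item 2 holds, and the scheme has size polynomial in $N$. $\square$
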